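\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title[Minimal codewords and relative distance]{The minimum number of minimal codewords in a binary code of given relative distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed $\delta\le 1/2$ we determine, with relative error exponentially small in $k$, the least number of minimal codewords in a binary linear code of dimension $k$ and relative distance at least $\delta$. When $2t\le 1/\delta<2t+1/2$ for an integer $t$, and $k$ is large, we find the exact value. Codes of large dimension with nearly the least exponent are shown to be direct sums, up to bounded codimension.
\end{abstract}

\maketitle

\section{Introduction}
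Let $C$ be a binary linear $[n,k,d]$ code. A nonzero codeword is {\bf minimal} if no other nonzero codeword has its support inside the support of that word. Such words arise in decoding \cite{Hw,A} and in secret sharing \cite{AB}. Write $M(C)$ for their number. How small can $M(C)$ be when the minimum distance is large? Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite[Prop.~1]{AADST}, following Ashikhmin, Barg, Cohen and Huguet \cite{ABCH}, use the inequality
\begin{equation}\label{old}
\sum_{i=1}^{\lfloor n/d\rfloor}\binom{M(C)}{i}\ge 2^k-1 .
\end{equation}
They point out that it is weak, since it gives $5$ for the extended Hamming code of length $8$, which has $14$ minimal codewords. To find out how far (\ref{old}) can be improved we study, for $0<\delta\le 1/2$, the function
$$m(k,\delta)=\min\{M(C):\ \dim C=k,\ d/n\ge\delta\},$$
where the length is free. Three parameters attached to $\delta$ are used throughout. They are the integers $t\ge1$, $j\ge 0$ and the real number $\sigma$ defined by
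$$\frac1\delta=2t+\sigma,\qquad 2-2^{1-j}\le\sigma<2-2^{-j}.$$
Thus $t=\lfloor 1/(2\delta)\rfloor$, and $j=0$ if and only if $\sigma<1$. Let $T(k,t)$ be the least value of $2^{k_1}+\dots+2^{k_t}$ over nonnegative integers with sum $k$. If $k=at+b$ with $0\le b<t$, then $T(k,t)=(t+b)2^a$.

We prove that, for fixed $\delta$ and $k\to\infty$,
$$m(k,\delta)=\bigl(1+2^{-\Omega(k)}O(1)\bigr)\,T(k-j,t).$$
If $\sigma<1/2$ and $k$ is large, then $m(k,\delta)=T(k,t)-2t$ exactly. For instance, (\ref{old}) gives a bound of order $2^{k/4}$ at $\delta=1/4$, while the true minimum is $2^{k/2+1}-4$ for large even $k$.

The correct exponent $k/t$ comes from a short averaging argument. The main work lies in the leading constant, which rests on a structure theorem. There is an $\varepsilon=\varepsilon(\delta)>0$ such that a code of large dimension with $d/n\ge\delta$ and $M(C)\le 2^{(1+\varepsilon)k/t}$ contains, with bounded codimension, a direct sum of $t$ large codes. If $\sigma<1$, the code itself is such a direct sum. We also show that the asymptotic formula is attained at positive rate unless $\sigma=2-2^{1-j}$, and we characterize the rates at which the exponent $k/t$ is attained in terms of the existence of codes of relative distance $t\delta$.

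We know of no earlier improvement of the exponent in (\ref{old}) at fixed relative distance. The minimum of $M(C)$ has been studied for projective codes of given length and dimension, with no condition on $d$. Kashyap \cite{K} showed that it is at least $n$, with equality only for direct sums of simplex codes; see also \cite{AADOST,DKKW}. The maximum is treated in \cite{AADST,DK}. A related problem of Frein, L\'ev\^eque and Seb\H{o} \cite{FLS} asks for the smallest family whose disjoint unions of at most $t$ members give all subsets of a set. Ellis and Sudakov \cite{ES} solved it for large ground sets when $t=2$ or $t$ divides the size of the ground set. The use of complete multipartite configurations of disjoint sets in Lemma \ref{box} is borrowed from that paper and from Alon and Frankl \cite{AF}.

Section 2 gives the construction. Section 3 proves the lower bounds and the structure theorem. Section 4 deduces the values of $m(k,\delta)$, treats positive rates, and ends with a table.

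\section{Upper bounds}
We identify a word with its support. The support of a subcode is the union of its words, and a direct sum of codes always has summands with disjoint supports. The minimal codewords of a direct sum are those of its summands, so $M$ is additive \cite[Prop.~2]{AADST}.

\begin{prop}\label{upper}
For $k\ge 2t+j$ we have
$$m(k,\delta)\le T(k-j,t)-2t+2^j-1.$$
\end{prop}

\begin{proof}
The first order Reed--Muller code of dimension $a\ge2$ has $n/d=2$. Its nonzero words other than the all-one word have weight $d$, so it has $2^a-2$ minimal codewords. The simplex code of dimension $j\ge1$ has $n/d=2-2^{1-j}$ and $2^j-1$ minimal codewords. Take $t$ Reed--Muller codes whose dimensions are as equal as possible with sum $k-j$, and one simplex code of dimension $j$ (omitted if $j=0$). Repeat coordinates so that all these codes have the same minimum distance. Their direct sum has $n/d=2t+2-2^{1-j}\le1/\delta$ and the stated number of minimal codewords.
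\end{proof}

\section{Lower bounds}
\subsection{Bounds for all parameters}
A nonzero codeword that is not minimal is the disjoint union of two nonzero codewords. By induction, every codeword is a disjoint union of minimal ones. Inequality (\ref{old}) applies this to all codewords. It is better to discard the heavy ones.

\begin{prop}\label{easy}
Let $C$ be an $[n,k]$ code whose nonzero words have weight at least $d$.
\begin{enumerate}
\item[(a)] For each integer $q\ge1$, at least $2^k\bigl(1-\frac{n}{2(q+1)d}\bigr)$ codewords have weight less than $(q+1)d$. Each is a disjoint union of at most $q$ minimal codewords, and so
$$\sum_{i=0}^{q}\binom{M(C)}{i}\ge 2^k\Bigl(1-\frac{n}{2(q+1)d}\Bigr).$$
\item[(b)] If $n<5d/2$, then $M(C)\ge2^k-2$.
\end{enumerate}
\end{prop}

\begin{proof}
The average weight is at most $n/2$, so (a) follows from Markov's inequality. For (b), a nonzero word that is not minimal has weight at least $2d$. Two such words would be at distance at most $2(n-2d)<d$.
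\end{proof}

Part (b) gives the correct value $14$ for the extended Hamming code. Part (a) with $q=t$ shows that $m(k,\delta)$ has order $2^{k/t}$ for fixed $\delta$. To go further we need some tools. The first two are the Plotkin bound \cite{MS} and a form of the Bose--Burton theorem \cite{BB}.

\begin{lem}\label{plotkin}
If $s$ words differ pairwise in at least $\theta$ points of a set $Y$, then $|Y|\ge2\theta(1-1/s)$.
\end{lem}

\begin{proof}
Each point separates at most $s^2/4$ of the $\binom s2$ pairs.
\end{proof}

\begin{lem}\label{bb}
Let $W$ be a binary vector space and $0\in E\subseteq W$. If $K$ is a maximal subspace with $K\cap E=\{0\}$, then $|E|\ge 2^{\dim W-\dim K}$.
\end{lem}

\begin{proof}
A vector outside $E+K$ could be added to $K$. Hence $E+K=W$.
\end{proof}

\begin{lem}\label{disj}
Let $Z_1,\dots,Z_t$ be subspaces of $\F_2^n$. Suppose that independent uniformly random words $z_i\in Z_i$ are pairwise disjoint with probability at least $\beta>0$. Then there are subspaces $Z_i'\subseteq Z_i$, each of codimension at most $t\log_{4/3}(1/\beta)$, with pairwise disjoint supports.
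\end{lem}

\begin{proof}
Fix $i\ne l$. Let $I$ be a maximal set of coordinates such that both $Z_i$ and $Z_l$ project onto $\F_2^I$. Then $\beta\le(3/4)^{|I|}$. By maximality, every other coordinate is a linear function of the coordinates in $I$ on at least one of the two spaces. So the subspaces of $Z_i$ and $Z_l$ that vanish on $I$ have disjoint supports. Do this for each pair and intersect the resulting subspaces.
\end{proof}

\subsection{Finding large subcodes}
For the rest of Section 3, $\delta$ is fixed and $C$ is an $[n,k]$ code of relative distance at least $\delta$. We put $d=\delta n$, so that $n=(2t+\sigma)d$ and all nonzero words have weight at least $d$. Constants implied by $O(\cdot)$ depend only on $\delta$.

Let $A$ consist of the minimal codewords and the zero word. Let $G$ be the set of codewords of weight less than $(t+1)d$. By Proposition \ref{easy}(a), each word of $G$ is the sum of $t$ pairwise disjoint members of $A$, and
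\begin{equation}\label{G}
|G|\ge\frac{2-\sigma}{2t+2}\,2^k .
\end{equation}
For a set $Y$ of coordinates, let $C(Y)$ be the subcode of words contained in $Y$. Its minimal codewords are minimal in $C$. Hence the case $q=1$ of the same proposition gives
\begin{equation}\label{short}
|C(Y)|\le\frac{8|A|}{2-\sigma}\qquad\text{whenever } |Y|\le(3+\sigma/2)d .
\end{equation}

\begin{lem}\label{box}
There is a constant $c_1=c_1(\delta)$ with the following property. Suppose that $1\le h\le k/c_1$, that $|A|\le2^{k/t+h}$, and that $S\subseteq G$ has at least $2^{k-h}$ words. Then there are sets $Y_1,\dots,Y_t$ of size at most $(3+\sigma/2)d$ such that the subcodes $Z_i=C(Y_i)$ satisfy:
\begin{enumerate}
\item[(a)] $|\dim Z_i-k/t|=O(h)$ for all $i$;
\item[(b)] there is a set $\cT\subseteq Z_1\times\dots\times Z_t$ of at least $2^{k-O(h)}$ tuples, each consisting of pairwise disjoint members of $A$, whose sums are distinct words of $S$.
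\end{enumerate}
\end{lem}

\begin{proof}
For each word of $S$ choose one $t$-tuple of pairwise disjoint members of $A$ with that sum. These tuples form a set $\cT_0\subseteq A^t$ of density $p\ge2^{-(t+1)h}$. Also $|A|\ge2^{(k-h)/t}$.

Put $s=\lceil 4t/(2-\sigma)\rceil$. Choose words $a_{i,u}\in A$ independently and uniformly, for $1\le i\le t$ and $0\le u\le s$. Consider the event that all $(s+1)^t$ tuples $(a_{1,u_1},\dots,a_{t,u_t})$ lie in $\cT_0$. By $t$ applications of Jensen's inequality, as in \cite{E}, its probability is at least $\beta=p^{(s+1)^t}\ge2^{-O(h)}$. The probability that $a_{i,u}=a_{i,v}$ for some $i$ and some $1\le u<v\le s$ is at most $ts^2/|A|$. This is at most $\beta/2$ if $c_1$ is large. So we may fix the words $a_{i,u}$ with $u\ge1$, distinct for each $i$, in such a way that the event has conditional probability at least $\beta/2$.

Let $B_i=a_{i,1}\cup\dots\cup a_{i,s}$. These sets are pairwise disjoint, and $|B_i|\ge2d(1-1/s)$ by Lemma \ref{plotkin}. Let $Y_i$ be the complement of $\bigcup_{l\ne i}B_l$. Then
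$$|Y_i|\le(2t+\sigma)d-2(t-1)(1-1/s)d\le(3+\sigma/2)d .$$
When the event occurs, $(a_{1,0},\dots,a_{t,0})$ lies in $\cT=\cT_0\cap\prod_iZ_i$. Hence $|\cT|\ge\beta|A|^t/2\ge2^{k-O(h)}$, which is (b). By (\ref{short}) we have $\dim Z_i\le k/t+O(h)$ for all $i$. The lower bound in (a) now follows from $\prod_i|Z_i|\ge|\cT|$.
\end{proof}

\subsection{The structure theorem}
\begin{thm}\label{main}
For each $0<\delta\le1/2$ there are positive constants $\varepsilon,\eta,c,k_0$ such that the following holds. Let $C$ have dimension $k\ge k_0$ and relative distance at least $\delta$, and suppose that $M(C)\le2^{(1+\varepsilon)k/t}$. Then:
\begin{enumerate}
\item[(a)] $M(C)\ge(1-2^{-\eta k})\,T(k-j,t)$;
\item[(b)] $C$ contains a direct sum of $t$ codes, each of dimension at least $k/(2t)$, of total dimension at least $k-c$;
\item[(c)] if $\sigma<1$, then $C$ is a direct sum of $t$ codes of dimension at least $k/(2t)$.
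\end{enumerate}
\end{thm}

In particular, if $\sigma<1$ and $t\ge2$, indecomposable codes of relative distance at least $\delta$ and large dimension exceed the minimum by an exponential factor.

The proof first finds a direct sum of small linear codimension (Step 1). It then shows that the minimal codewords needed to build typical words lie almost entirely in one block, apart from coordinates outside all the blocks (Steps 2 and 3). The Plotkin bound on those remaining coordinates reduces the codimension to a constant (Steps 4 and 5) and produces the parameter $j$ (Step 6).

\begin{proof}
We use a large constant $\Lambda\ge1$, fixed in Step 2, and a small constant $\gamma>0$, fixed in Step 4. Both depend only on $\delta$. After them we choose $\varepsilon$ small and then $k_0$ large. The constants implied by $O(\cdot)$ do not depend on $\Lambda,\gamma,\varepsilon$.

\smallskip
\noindent{\bf Step 1. An approximate direct sum.}
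Put $h_0=\lceil\varepsilon k\rceil+1$. By (\ref{G}), Lemma \ref{box} applies with $S=G$ and $h=h_0$. Random words of the resulting subcodes are pairwise disjoint with probability at least $2^{-O(h_0)}$. Lemma \ref{disj} therefore gives subcodes $V_1,\dots,V_t$ with pairwise disjoint supports $X_1,\dots,X_t$ and $\dim V_i\ge k/t-h$, for some integer $h$ with $h_0\le h=O(h_0)$.

Suppose that some $V_i$ has a subspace of codimension at most $\Lambda h$ whose support misses more than $\gamma d$ points of $X_i$. Then we replace $V_i$ by that subspace, $X_i$ by its support, and $h$ by $(\Lambda+1)h$. This can happen at most $1/(\gamma\delta)$ times. At the end $h\ge\varepsilon k$, the ratio $h/k$ is as small as we please if $\varepsilon$ is small and $k$ is large, and
\begin{equation}\label{dimV}
k/t-h\le\dim V_i\le k/t+th ,
\end{equation}
where the upper bound holds because the dimensions have sum at most $k$. Moreover:
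\begin{enumerate}
\item[(D)] the support of any subspace of $V_i$ of codimension at most $\Lambda h$ contains all but at most $\gamma d$ points of $X_i$.
\end{enumerate}
Put $V=V_1\oplus\dots\oplus V_t$ and $X=X_1\cup\dots\cup X_t$, and let $X_0$ be the complement of $X$. The indices $i,l$ below range over $1,\dots,t$. Define
$$Q_i=\{a\in C:\ |a\cap X_l|\le\gamma d\text{ for all }l\ne i\}.$$
Note that $0\in Q_i$ and $Q_i+V_i=Q_i$. We say that a codeword {\bf splits} if it equals $a_1+\dots+a_t$ with pairwise disjoint $a_i\in A\cap Q_i$.

\smallskip
\noindent{\bf Step 2. Fewer than $2^{k-(t+1)h}$ words of $G$ fail to split.}
Otherwise, apply Lemma \ref{box} to the set $S$ of these words, with $(t+1)h$ in place of $h$. We obtain $Y_i$, $Z_i$ and $\cT$.

If $v_1+\dots+v_t$, with $v_l\in V_l$, is contained in $Y_i$, then so is each $v_l$. Hence
$$Z_i\cap V=\bigoplus_l\,(Z_i\cap V_l),$$
and this space has codimension at most $th$ in $Z_i$. By Lemma \ref{plotkin}, two summands of dimension at least $b$ cover at least $(4-2^{2-b})d$ points. Since $|Y_i|\le(3+\sigma/2)d$ and $\sigma<2$, all summands but one have dimension $O(1)$. So there is an index $\pi(i)$ such that $Z_i\cap V_{\pi(i)}$ has codimension $O(h)$ in both $Z_i$ and $V_{\pi(i)}$.

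The space $Z_1+\dots+Z_t$ has dimension at least $k-O(h)$ by Lemma \ref{box}(b). It has dimension at most $|\mathrm{im}\,\pi|\,k/t+O(h)$ by (\ref{dimV}). As $h/k$ is small, $\pi$ is a permutation. We renumber the $Z_i$ so that it is the identity.

Let $\beta=|\cT|/\prod_i|Z_i|\ge2^{-O(h)}$. For given $i\ne l$, at most $|\cT|/t^2$ tuples $(a_1,\dots,a_t)\in\cT$ have $a_i$ disjoint from fewer than $\beta|Z_l|/t^2$ words of $Z_l$. So there is a tuple in $\cT$ for which this happens for no pair $i\ne l$. For this tuple, the words of $Z_l$ disjoint from $a_i$ form a subspace of codimension $O(h)$ in $Z_l$. Hence the words of $V_l$ disjoint from $a_i$ form a subspace of codimension $O(h)$ in $V_l$. Take $\Lambda$ at least as large as this last implied constant. Then (D) gives $|a_i\cap X_l|\le\gamma d$ for all $i\ne l$. Thus the word $a_1+\dots+a_t\in S$ splits, a contradiction.

\smallskip
\noindent{\bf Step 3. Light cosets.}
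Put
$$\theta=(t+1)d-|X|/2-(t+1)\gamma d,\qquad \xi=2^{-h}+e^{-2\gamma^2\delta^2h}.$$
Since $h\ge\varepsilon k$, the number $\xi$ is exponentially small in $k$. Call a codeword {\bf light} if it has fewer than $\theta$ points in $X_0$. This depends only on its coset modulo $V$. We claim that in each light coset a fraction at least $1-\xi$ of the words split.

Every subset of $X_i$ with more than $\gamma d$ points contains a set $I$ of $h$ points such that $V_i$ projects onto $\F_2^I$. Otherwise the words of $V_i$ vanishing on that subset would form a subspace of codimension less than $h$, against (D). So $X$ is the disjoint union of such $h$-sets and at most $t\gamma d$ further points. Let $P$ be the union of the $h$-sets.

A uniformly random word of the coset is uniform on each $h$-set. Its density on $P$ is thus an average of random variables, possibly dependent, each distributed as $\mathrm{Bin}(h,1/2)/h$. By convexity of the exponential function, the Chernoff--Hoeffding bound for one of them also holds for the average \cite[Sect.~5]{Ho}. So the density exceeds $1/2+\gamma\delta$ with probability at most $e^{-2\gamma^2\delta^2h}$. When it does not, the word has weight less than
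$$\theta+t\gamma d+|X|/2+\gamma\delta n=(t+1)d,$$
and so lies in $G$. By Step 2 and (\ref{dimV}), at most $2^{-h}|V|$ words of $G$ fail to split. This proves the claim.

\smallskip
\noindent{\bf Step 4. The coordinates outside the blocks.}
Put
$$r=2^{j(t+1)},\qquad \alpha_0=16rt\gamma,\qquad \alpha=2^{2^{j+1}+1}\alpha_0 .$$
Write $|X|=(2t+x)d$. Lemma \ref{plotkin} and (\ref{dimV}) give $x\ge-\gamma$ for large $k$. We have
$$|X_0|=(\sigma-x)d,\qquad \theta=\bigl(1-x/2-(t+1)\gamma\bigr)d\le d .$$
With $\sigma_1=2-2^{-j}$, it follows that
$$\frac{\sigma_1(\theta-\alpha d)-|X_0|}{d}=(\sigma_1-\sigma)+x\Bigl(1-\frac{\sigma_1}2\Bigr)-\sigma_1\bigl((t+1)\gamma+\alpha\bigr).$$
Since $\sigma<\sigma_1<2$ and $x\ge-\gamma$, we can fix $\gamma\in(0,1)$, depending only on $\delta$, so that this is positive. Then $\theta>\alpha d$, so the zero word is light. By Lemma \ref{plotkin}:
\begin{enumerate}
\item[(P)] a set of words that differ pairwise in at least $\theta-\alpha d$ points of $X_0$ has fewer than $2^{j+1}$ members.
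\end{enumerate}
Let $L$ be the set of light words. By (P), a subcode that meets $L$ only in $0$ has dimension at most $j$. Lemma \ref{bb} gives
\begin{equation}\label{L}
|L|\ge2^{k-j}.
\end{equation}

For $0\le s\le2^{j+1}$ let $N_s=\{a\in C:|a\cap X|\le2^s\alpha_0d\}$. Two distinct words of $N_s$ differ in at least $d-\alpha d\ge\theta-\alpha d$ points of $X_0$. So $|N_s|<2^{j+1}$ by (P), and $N_s=N_{s+1}$ for some $s$. Call this set $N$. It is a subcode, because $N_s+N_s\subseteq N_{s+1}$, and its dimension is at most $j$. It has the following property.
\begin{enumerate}
\item[(N)] If $e_1,\dots,e_t\in C$ satisfy $|e_i\cap X_l|\le8r\gamma d$ for all $i\ne l$, and their sum $\nu$ lies in $N$, then every $e_i$ lies in $N$.
\end{enumerate}
Indeed, $|e_i\cap X_i|\le|\nu\cap X|+8r(t-1)\gamma d$. Hence $|e_i\cap X|\le|\nu\cap X|+\alpha_0d$, and $e_i\in N_{s+1}=N$.

\smallskip
\noindent{\bf Step 5. Passing to subcodes.}
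Every light coset contains a word that splits, and $Q_i+V_i=Q_i$. Therefore $L\subseteq Q_1+\dots+Q_t$, and (\ref{L}) gives
\begin{equation}\label{Q}
|Q_1|\cdots|Q_t|\ge2^{k-j}.
\end{equation}
Let $Q_i^*$ be the set of sums of $3r+1$ members of $Q_i$, repetitions allowed. Consider the addition map from $Q_i^*\times\prod_{l\ne i}Q_l$ to $C$. Since $2(3r+1)\le8r$, property (N) applies to the difference of two tuples with the same image. So each fibre has at most $|N|^t\le2^{jt}$ elements. Comparing with (\ref{Q}), we get
$$|Q_i^*|\le2^{jt+j}|Q_i|=r|Q_i| .$$

Let $U_i$ be the span of $Q_i$. Define the length of a word of $U_i$ as the least number of members of $Q_i$ with that sum. If some word had length at least $3r$, there would be words of lengths $0,3,6,\dots,3r$. The translates of $Q_i$ by these words would be $r+1$ pairwise disjoint subsets of $Q_i^*$, which is impossible. So all lengths are less than $3r$, and (N) yields
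\begin{equation}\label{direct}
u_i\in U_i\ (1\le i\le t),\quad u_1+\dots+u_t\in N\quad\Longrightarrow\quad u_1,\dots,u_t\in N .
\end{equation}

We can now prove (b) and (c). By (\ref{Q}) and (\ref{direct}),
$$2^{k-j}\le|U_1|\cdots|U_t|\le2^{k+jt}.$$
By Step 3 and (\ref{L}), at least $(1-\xi)2^{k-j}$ words split. Each gives a different tuple of pairwise disjoint words in $\prod_iU_i$. So Lemma \ref{disj} applies to the $U_i$ with $\beta=1/(2r)$, and gives subspaces of codimension $O(1)$ with disjoint supports. As $U_i\supseteq V_i$, each has dimension at least $k/(2t)$. This is (b).

If $\sigma<1$, then $j=0$ and $N=\{0\}$. The addition map $\prod_iU_i\to C$ is then a bijection, and a fraction at least $1-\xi>3/4$ of the tuples are pairwise disjoint. If a coordinate belonged to the supports of two of the $U_i$, a quarter of the tuples would overlap in it. Hence the supports are disjoint, which is (c).

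\smallskip
\noindent{\bf Step 6. Counting minimal codewords.}
Let $\phi:C\to C/N$ be the quotient map, and put $W_i=\phi(U_i)$ and $F_i=\phi(A\cap Q_i)$. By (\ref{direct}) the subspaces $W_i$ are linearly independent. So the sets $F_i\setminus\{0\}$ are pairwise disjoint, and
\begin{equation}\label{F}
M(C)\ge|F_1|+\dots+|F_t|-t .
\end{equation}
Let $E_i$ be the union of those cosets of $\phi(V_i)$ in $W_i$ in which $F_i$ has density at least $1-\xi$. Then $|F_i|\ge(1-\xi)|E_i|$.

Let $a$ be light, and write $\phi(a)=w_1+\dots+w_t$ with $w_i\in W_i$. We may identify $\phi(a+V)$ with the product of the cosets $w_i+\phi(V_i)$. By Step 3, a fraction at least $1-\xi$ of this product lies in $F_1\times\dots\times F_t$. Hence $w_i\in E_i$ for every $i$. Thus
\begin{equation}\label{E}
\phi(L)\subseteq E_1+\dots+E_t,
\end{equation}
and taking $a=0$ shows that $0\in E_i$.

Let $K_i$ be a maximal subspace of $W_i$ with $K_i\cap E_i=\{0\}$, and put $k_i=\dim W_i-\dim K_i$. Lemma \ref{bb} gives $|E_i|\ge2^{k_i}$. Let $K_0$ be a complement of $W_1+\dots+W_t$ in $C/N$, and consider the subcode
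$$D=\phi^{-1}(K_0+K_1+\dots+K_t),\qquad \dim D=k-(k_1+\dots+k_t).$$
Let $a\in D$ be nonzero. If $a\in N$, it has at least $d-\alpha d$ points in $X_0$. If $a\notin N$, then $\phi(a)$ has a nonzero component in some $K_i$ with $0\le i\le t$, and so $\phi(a)\notin E_1+\dots+E_t$. By (\ref{E}), $a$ is then not light. In both cases $a$ has at least $\theta-\alpha d$ points in $X_0$. Now (P) gives $\dim D\le j$, that is, $k_1+\dots+k_t\ge k-j$. By (\ref{F}),
$$M(C)\ge(1-\xi)\,T(k-j,t)-t .$$
Both $\xi$ and $t/T(k-j,t)$ are exponentially small in $k$, so (a) follows.
\end{proof}

\section{Tabulating $m(k,\delta)$}
\subsection{Asymptotic and exact values}
\begin{thm}\label{value}
Fix $0<\delta\le1/2$. There is an $\eta>0$ such that, as $k\to\infty$,
\begin{equation}\label{asym}
m(k,\delta)=\bigl(1+O(2^{-\eta k})\bigr)\,T(k-j,t).
\end{equation}
If $\sigma<1/2$, then $m(k,\delta)=T(k,t)-2t$ for all sufficiently large $k$.
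\end{thm}

\begin{proof}
The upper bounds are Proposition \ref{upper}. That proposition also shows that, for large $k$, a code $C$ attaining $m(k,\delta)$ satisfies the hypothesis of Theorem \ref{main}. Part (a) of the theorem gives (\ref{asym}).

Let $\sigma<1/2$ and $d=\delta n$. By part (c), $C$ is the direct sum of codes $C_1,\dots,C_t$ of dimensions $k_i\ge k/(2t)$. By Lemma \ref{plotkin}, each has support of size at least $(2-o(1))d$. Hence each has support of size at most $(2+\sigma+o(1))d<5d/2$. Proposition \ref{easy}(b) gives
$$M(C)=\sum_iM(C_i)\ge\sum_i(2^{k_i}-2)\ge T(k,t)-2t.\qedhere$$
\end{proof}

\subsection{Positive rates}
The codes of Proposition \ref{upper} have length exponential in $k$. For most $\delta$ this can be avoided.

\begin{cor}
If $\sigma\ne2-2^{1-j}$, there is an $R=R(\delta)>0$ such that (\ref{asym}) remains true when the minimum is restricted to codes of rate at least $R$.
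\end{cor}

\begin{proof}
Put $\sigma_0=2-2^{1-j}$ and $\rho=2+(\sigma-\sigma_0)/t>2$. By the Gilbert--Varshamov bound there is a multiple $d$ of $2^j$, with $d=O(k)$, such that linear codes of length at most $\rho d$ and distance at least $d$ exist in all dimensions up to $k$. In the proof of Proposition \ref{upper}, use such codes in place of the Reed--Muller codes, and repeat the simplex code to distance $d$. The direct sum has length at most $(t\rho+\sigma_0)d=d/\delta=O(k)$, and at most $T(k-j,t)+2^j$ minimal codewords.
\end{proof}

For $R>0$, call a sequence of binary linear codes an $(R,\delta)$-sequence if $n\to\infty$, $k/n\to R$ and $\liminf d/n\ge\delta$.

\begin{cor}\label{rates}
Let $0<\delta\le1/2$ and $R>0$. Every $(R,\delta)$-sequence satisfies
$$\liminf\frac{\log_2M(C)}n\ge\frac Rt .$$
There is an $(R,\delta)$-sequence with $n^{-1}\log_2M(C)\to R/t$ if and only if there is an $(R,t\delta)$-sequence.
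\end{cor}

\begin{proof}
Choose $\delta'<\delta$ with the same value of $t$. All but finitely many codes of an $(R,\delta)$-sequence have relative distance at least $\delta'$, so Theorem \ref{value} gives the inequality. If an $(R,t\delta)$-sequence exists, take the direct sum of $t$ copies of each of its codes. This gives an $(R,\delta)$-sequence with $M(C)\le t2^{k/t}$.

Conversely, suppose that $M(C)=2^{k/t+o(k)}$ along an $(R,\delta)$-sequence, and apply Theorem \ref{main}(b) with $\delta'$. By Lemma \ref{plotkin}, each of the $t$ summands has support of size at least $(2-o(1))\delta'n$. So each support is small enough for (\ref{short}), used with $\delta'$, and each dimension is at most $k/t+o(k)$. The dimensions have sum $k-O(1)$, so all of them are $k/t+o(k)$. One summand has support of size at most $n/t$. Regarded as codes of length $\lfloor n/t\rfloor$, these summands form an $(R,t\delta)$-sequence.
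\end{proof}

In particular, the least exponent is exactly $R/t$ whenever $0<R<1-H_2(t\delta)$, where $H_2$ is the binary entropy function.

\subsection{Table of $m(k,\delta)$}
Table \ref{tab} compares (\ref{old}) with Theorem \ref{value}. The equalities hold for large $k$. The one in the first row holds for all $k\ge2$, by Propositions \ref{upper} and \ref{easy}(b).

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|l|}
\hline
range of $1/\delta$ & $t$ & $j$ & order of the bound (\ref{old}) & $m(k,\delta)$\\
\hline
$[2,\,5/2)$ & 1 & 0 & $2^{k/2}$ & $=2^k-2$\\
$[5/2,\,3)$ & 1 & 0 & $2^{k/2}$ & $\sim 2^k$\\
$[3,\,7/2)$ & 1 & 1 & $2^{k/3}$ & $\sim 2^{k-1}$\\
$[7/2,\,15/4)$ & 1 & 2 & $2^{k/3}$ & $\sim 2^{k-2}$\\
$[4,\,9/2)$ & 2 & 0 & $2^{k/4}$ & $=T(k,2)-4$\\
$[9/2,\,5)$ & 2 & 0 & $2^{k/4}$ & $\sim T(k,2)$\\
$[5,\,11/2)$ & 2 & 1 & $2^{k/5}$ & $\sim T(k-1,2)$\\
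$[6,\,13/2)$ & 3 & 0 & $2^{k/6}$ & $=T(k,3)-6$\\
\hline
\end{tabular}
\end{center}
\caption{$m(k,\delta)$ for some ranges of $\delta$}\label{tab}
\end{table}

\section{Conclusion and open problems}
At fixed relative distance and large dimension, the bound (\ref{old}) can be replaced by one whose exponent is at least twice as large. The new bound is asymptotically attained by a direct sum of $t$ Reed--Muller codes and at most one simplex code. Several questions remain. We have not found the exact value of $m(k,\delta)$ when $\sigma\ge1/2$, and our proof does not allow $\delta$ to tend to zero with $k$. The constant $\varepsilon$ in Theorem \ref{main} is very small, and it would be interesting to know whether any $\varepsilon<1/(t-1)$ works when $t\ge2$. The least exponent is also open at the rates where Corollary \ref{rates} excludes the value $R/t$. Finally, over larger fields a codeword need not be a disjoint union of minimal ones, so a different method is needed there.

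\end{document}
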